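\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Oc}{\mathcal{O}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Quadratic transport relaxation of stochastic dominance\\
for a uniform outcome: a sharp threshold at order three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An infeasible stochastic dominance constraint can be relaxed by penalizing the
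transportation distance to the set of dominating distributions. For second-order
dominance and the distance $W_1$, Dentcheva and Yi found an explicit formula for this
penalty. They also constructed a projection with finitely many pieces when the outcome
and the benchmark cross finitely often. We determine up to which real order $r$ such a
finite structure persists for the distance $W_2$, a uniformly distributed outcome, and
analytic benchmarks. If $2<r\le 3$, then inside the range of the projection the set of
active constraints has locally finitely many components wherever the benchmark
distribution function is analytic. This fails for every real $r>3$. Given $R>3$, we
construct an open set of analytic benchmarks that cross the outcome once, and for which
the projection is that of Dentcheva and Yi at all orders $r\in[1,3]$. For a generic
benchmark in this set, and for all $r\in(3,R]$ simultaneously, the projection crosses
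the benchmark infinitely often. For these benchmarks and orders, the penalty of a
simple two-variable model is not definable in any o-minimal structure containing the
restricted analytic functions, which excludes explicit formulae in a precise sense.
\end{abstract}

\section{Introduction}

Stochastic dominance compares random variables through integrals of their distribution
functions. Fishburn \cite{Fishburn} extended the classical relations to a scale
$\succeq_{(r)}$ indexed by all real numbers $r\ge1$. Since the work \cite{DR}, relations
of the form $G(x)\succeq_{(r)}Y$ have served as constraints that shape the distribution
of a decision-dependent outcome $G(x)$ by means of a benchmark $Y$.

A demanding benchmark may leave no feasible decision. Dentcheva and Yi \cite{DY} propose
to solve instead
\begin{equation}\label{p:relaxed}
\min_{x\in\mathcal X}\; f(x)+\alpha\,\dist_\ell\big(G(x),A_r(Y)\big).
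\end{equation}
Here $A_r(Y)$ is the set of variables dominating $Y$ in the order $r$, and $\dist_\ell$
refers to the Monge--Kantorovich distance $W_\ell$. They pose the projection problem for
real orders $r$ and solve it for $r=2$ and $\ell=1$:
\begin{equation}\label{e:DY}
\dist_1\big(X,A_2(Y)\big)
=\sup_{\eta\in\Rb}\big(\Eb[(\eta-X)_+]-\Eb[(\eta-Y)_+]\big).
\end{equation}
If the sign of the difference of the two quantile functions has finitely many
discontinuities, they also construct a projection with finitely many pieces
\cite[Theorems 3--5]{DY}. Explicit projections are known for the convex order on the
line as well, for every $W_\ell$ \cite{ACJ,JMP}. Duality for projections in more general
orders is developed in \cite{KR}, and other relaxations of dominance based on transport
appear in \cite{Light,MW}.

We ask how far along the scale of orders such finite and explicit descriptions can be
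carried. We use $W_2$, for which the projection is unique when $r\ge2$, and the simplest
continuous outcome, a uniform variable $X$. Informally, the projection \emph{chatters}
at a point if the dominance inequalities switch between active and inactive infinitely
often near that point. Our results are the following.
\begin{itemize}
\item If $2<r\le3$ and $Y$ is square integrable, the projection does not chatter at any
interior point of its range at which $F_Y$ is analytic (Theorem~\ref{t:finite}).
\item For each $R>3$, there is a nonempty open set of bounded analytic benchmarks, each
crossing $X$ once, for which the projection is $\max(X,Y)$ at all orders $r\in[1,3]$.
For a residual subset of these benchmarks, it chatters at an interior point at every
real order $r\in(3,R]$ (Theorem~\ref{t:chatter}).
\item For the latter benchmarks and orders, and for $G(x)=X-(x_1-x_2X)_+$, the penalty
in \eqref{p:relaxed} with $\ell=2$ is not definable in any o-minimal structure containing
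the restricted analytic functions (Corollary~\ref{c:formula}).
\end{itemize}

Locally, our projection problem is an obstacle problem for the operator
$(-d^2/dz^2)^{s}$ with $s=r-1$. For integer $s$, it is a control problem with a state
constraint of order $s$. Chattering is classical in control theory, where it is called
the Fuller phenomenon \cite{ZB}. Robbins \cite{Robbins} discovered that contact points
can accumulate under a state constraint of order three; see \cite{Wang} for recent work.
His example corresponds to $r=4$ and is the closest predecessor of
Theorem~\ref{t:chatter}. Locating the threshold requires the orders $2<r<3$ and $3<r<4$,
where the problem is nonlocal and arguments based on ordinary differential equations do
not apply. The threshold turns out to be three rather than four.

The proof of Theorem~\ref{t:finite} uses Lewy's idea of counting nodal domains in the
plane \cite{Lewy}, together with the extension of Caffarelli and Silvestre \cite{CS}.
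Its closest predecessor is Schild's study of coincidence sets for thin biharmonic
obstacles \cite{Schild}, which corresponds to $s=3/2$. The regularity of solutions for
$1<s<2$ is studied in \cite{DHP}. We are not aware of an earlier finiteness theorem
covering all $s\in(1,2)$, or of an earlier proof of chattering for this problem with
noninteger $s>2$.

Section~\ref{s:sd} fixes the notation. Section~\ref{s:low} treats the orders up to
three. In Section~\ref{s:aux}, we analyze a least squares problem with a shape
constraint. Section~\ref{s:high} converts its solution into the projection and proves
chattering. Section~\ref{s:formula} derives the consequence for explicit formulae.

\section{Stochastic dominance and fractional integrals}\label{s:sd}

Throughout, $X$ is uniformly distributed on $[0,1]$, and the benchmark $Y$ belongs to
$\Lc_2=\Lc_2(\Omega,\mathcal F,P)$. The benchmark is bounded whenever $r>3$. The word
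analytic means real analytic, and the measures $\lambda$ and $\nu$ below are nonnegative.
For $s>0$, the Riemann--Liouville integrals of a function $f$ and of a measure $\lambda$
are
\[
I_+^sf(z)=\frac1{\Gamma(s)}\int_{-\infty}^z(z-t)^{s-1}f(t)\,dt,\qquad
I_-^s\lambda(z)=\frac1{\Gamma(s)}\int_{(z,\infty)}(\eta-z)^{s-1}\,\lambda(d\eta).
\]
We apply $I^s_-$ to functions by regarding them as densities. Both families are
semigroups in $s$. For a random variable $V$ with distribution function $F_V$, we set
$F^{(1)}_V=F_V$ and
\[
F_V^{(r)}(\eta)=I_+^{r-1}F_V(\eta)=\frac1{\Gamma(r)}\Eb\big[(\eta-V)_+^{r-1}\big],
\qquad r>1.
\]
The dominating sets
\[
A_r(Y)=\big\{V\in\Lc_2:\ F_V^{(r)}(\eta)\le F_Y^{(r)}(\eta)\text{ for all }\eta\in\Rb\big\}
\]
increase with $r$. For $r\ge2$ they are convex, and they are closed by Fatou's lemma.
In \cite{DY}, the variables $V$ are required to have a moment of order $r-1$. This
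changes no distance when $r\geq 2$, because conditional expectations on finite
partitions preserve $A_r(Y)$.

The variable $F_V^{-1}(X)$ has the law of $V$, and
\[
W_2(X,V)=\|X-F_V^{-1}(X)\|_2\le\|X-V\|_2 .
\]
Thus, for $r\ge2$, the unique dominating law closest to $X$ in $W_2$ is the law of the
Hilbert space projection $Z$ of $X$ onto $A_r(Y)$. In the same way, $\dist_2(V,A_r(Y))$
equals the $\Lc_2$-distance whenever $V$ is a nondecreasing function of $X$.

\begin{definition}
The \emph{slack} of the projection $Z$ is $w=F_Y^{(r)}-F_Z^{(r)}\ge0$, and its
\emph{active set} is $\Lambda=\{w=0\}$. A \emph{gap} is a connected component of
$\{w>0\}$. The projection \emph{chatters} at $a\in\Rb$ if every neighborhood of $a$
contains infinitely many gaps.
\end{definition}

For $s\ge2$, let $D^s$ be the Fourier multiplier with symbol $(i\xi)^s$, which is the
Riemann--Liouville derivative. We use three standard facts \cite{SKM}. In the first two,
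$v$ belongs to the Sobolev space $H^s(\Rb)$ and is supported in $[0,d]$.
\begin{itemize}
\item[(D1)] $D^sv=0$ on $(-\infty,0)$, and $I_+^sD^sv=v$.
\item[(D2)] For $z>d$, we have $D^sv(z)=\Gamma(-s)^{-1}\int v(t)(z-t)^{-s-1}dt$. This is
zero for integer $s$.
\item[(D3)] If $f$ is locally integrable, $f=0$ on $(-\infty,0)$, and $I^s_+f=0$ on
$[0,d]$, then $f=0$ almost everywhere on $[0,d]$.
\end{itemize}

\section{Projection for orders up to three}\label{s:low}

In this section, $2<r\le3$ and $s=r-1$. We write $z_0=\essinf Z$ and $z_1=\esssup Z$.
The slack is continuously differentiable, so $w=w'=0$ on $\Lambda$.

\begin{lemma}\label{l:kkt}
There are a constant $c\ge0$ and a measure $\lambda$ on $\Lambda\cap(z_0,\infty)$ such
that $\varphi=c+I_-^s\lambda$ is finite on $(z_0,\infty)$ and
\[
F_Z(z)=z-\varphi(z)\quad\text{for all }z\in(z_0,z_1).
\]
\end{lemma}

\begin{proof}
Take a dense sequence $(\eta_i)$ in $(\essinf Y,\infty)$. Let $Z_n$ be the projection of
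$X$ onto the set given by the inequalities $F^{(r)}_V(\eta_i)\le F^{(r)}_Y(\eta_i)$,
$i\le n$. These closed convex sets decrease to $A_r(Y)$, so $Z_n\to Z$ in $\Lc_2$.

The constraints are convex and differentiable on $\Lc_2$, and $Y+1$ satisfies them
strictly. The Kuhn--Tucker conditions give
\[
Z_n-X=\varphi_n(Z_n),\qquad \varphi_n=I^s_-\lambda_n,
\]
where $\lambda_n$ is carried by the points $\eta_i$ active for $Z_n$. In particular,
$z_0\ge0$. The function $z-\varphi_n(z)$ is continuous and strictly increasing, so
$F_{Z_n}(z)=F_X(z-\varphi_n(z))$.

If $z>z_0$, then $F_{Z_n}(z)>0$ for large $n$, and hence $\varphi_n(z)<z$. Therefore the
measures $(1+\eta)^{s-1}\lambda_n(d\eta)$ are bounded on each compact subset of
$(z_0,\infty]$. Along a vaguely convergent subsequence, $\varphi_n$ converges pointwise
on $(z_0,\infty)$ to a continuous function $\varphi=c+I_-^s\lambda$, where $c$ comes from
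the mass at infinity. Since $F^{(r)}_{Z_n}\to F^{(r)}_Z$ locally uniformly, $\lambda$ is
carried by $\Lambda$. In the limit, $F_Z(z)=F_X(z-\varphi(z))$ for $z>z_0$. It remains
to note that $0<F_Z<1$ on $(z_0,z_1)$.
\end{proof}

\begin{assumption}\label{a:analytic}
The point $a$ lies in $(z_0,z_1)$, and $F_Y$ is analytic in a neighborhood of $a$.
\end{assumption}

The next three lemmas concern the case $2<r<3$. We put $\sigma=r-2\in(0,1)$ and define
\[
k(\rho)=\begin{cases}\rho^{2\sigma-1}/(1-2\sigma),&\sigma\ne1/2,\\
-\log\rho,&\sigma=1/2,\end{cases}
\qquad
L=\partial_z^2+\partial_y^2+\frac{1-2\sigma}{y}\,\partial_y .
\]
The kernel $k$ is decreasing. For $y>0$, the operator $L$ annihilates both
$k\big(\sqrt{z^2+y^2}\big)$ and $y^{2\sigma}$. The symbol $(x)_j$ stands for
$x(x+1)\cdots(x+j-1)$.

\begin{lemma}\label{l:potential}
Under Assumption~\ref{a:analytic}, the function $w'$ is absolutely continuous near $a$,
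and
\[
w''(z)=H(z)-\int k(|z-\eta|)\,\nu(d\eta)\quad\text{for almost all $z$ near $a$}.
\]
Here $H$ is analytic near $a$, and $\nu$ is a finite measure on
$\Lambda\cap[a-\frac18,a+\frac18]$.
\end{lemma}

\begin{proof}
Choose $\delta\in(0,\frac18)$ so that $[a-3\delta,a+3\delta]\subset(z_0,z_1)$ and $F_Y$
is analytic on this interval. Put $b=a-2\delta$. By Fubini's theorem, $w'$ is locally
absolutely continuous, and almost everywhere
\[
\Gamma(\sigma)\,w''(z)=\int_{(-\infty,z)}(z-t)^{\sigma-1}\,d(F_Y-F_Z)(t).
\]
On $(b,a+\delta)$, the signed measure $d(F_Y-F_Z)$ has the density
$F_Y'-1-I_-^\sigma\lambda$ by Lemma~\ref{l:kkt}.

Two kinds of terms contribute analytic functions of $z\in(a-\delta,a+\delta)$. The first
is a finite signed measure on $(-\infty,a-\delta]$. The second is the restriction to
$(b,a+\delta)$ of a density analytic on $[b,a+\delta)$, as the substitution
$t=b+\tau(z-b)$ shows. These account for everything except the restriction $\lambda_0$
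of $\lambda$ to $[a-\delta,a+\delta]$. Its contribution to $w''$ is
$-\Gamma(\sigma)^{-2}\int K(z,\eta)\,\lambda_0(d\eta)$, where
\[
K(z,\eta)=\int_b^{\min(z,\eta)}\big((z-t)(\eta-t)\big)^{\sigma-1}dt
=\int_d^M(\tau^2-d^2)^{\sigma-1}d\tau,
\]
with $d=|z-\eta|/2$ and $M=(z+\eta)/2-b>d$.

Set $c_j=(1-\sigma)_j/j!$. For $\sigma\ne1/2$, the binomial series gives
\[
K(z,\eta)=d^{2\sigma-1}\sum_{j\ge0}\frac{c_j}{2j+1-2\sigma}
-M^{2\sigma-1}\sum_{j\ge0}\frac{c_j\,(d/M)^{2j}}{2j+1-2\sigma}.
\]
The last term is analytic in $(z,\eta)\in(b,\infty)^2$. By the series for the beta
function, the first sum equals $\Gamma(\frac12-\sigma)\Gamma(\sigma)/(2\sqrt\pi)$, which
has the sign of $1-2\sigma$. For $\sigma=1/2$, the term with $j=0$ becomes
$\log M-\log d$. In both cases, $K$ is a positive multiple of $k(|z-\eta|)$ plus an
analytic function. Hence we can take $\nu$ to be a positive multiple of $\lambda_0$.
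\end{proof}

We extend $w''$ to a small disc centered at $(a,0)$, of radius less than $\frac18$, by
\begin{equation}\label{e:U}
U(z,y)=\sum_{j\ge0}\frac{(-1)^jH^{(2j)}(z)\,y^{2j}}{4^j\,j!\,(1-\sigma)_j}
-\int k\Big(\sqrt{(z-\eta)^2+y^2}\Big)\,\nu(d\eta).
\end{equation}
The series is the usual extension of an analytic obstacle; cf.\ \cite{GR}. It converges
by Cauchy's estimates, and termwise differentiation shows that $L$ annihilates it. We
identify $\Rb$ with the axis $y=0$. The function $U$ is even in $y$, upper
semicontinuous with values in $[-\infty,\infty)$, and analytic off $\Lambda$. It
satisfies $LU=0$ for $y>0$.

The next lemma combines the sign of the second derivative on the contact set, familiar
from \cite{CF}, with the proof of the continuity principle of potential theory
\cite{Landkof}.

\begin{lemma}\label{l:continuous}
In this disc, $U$ is finite and continuous, and $U\ge0$ on $\Lambda$. In particular, $w$
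is twice continuously differentiable near $a$, with $w''=U(\cdot,0)$.
\end{lemma}

\begin{proof}
If $U(\eta_0,0)<0$ at some $\eta_0\in\Lambda$, upper semicontinuity would make $w$
strictly concave near its minimizer $\eta_0$. Thus $U\ge0$ on $\Lambda$. For
$\sigma>1/2$ the kernel is continuous, and the proof is complete.

Let $\sigma\le1/2$. For $0<\rho\le\frac12$, we have
\begin{equation}\label{e:doubling}
0<k(\rho/2)\le2k(\rho),\qquad \int_0^\rho k(t)\,dt\le C\rho\,k(\rho).
\end{equation}
Fix $\eta_0\in\Lambda$ in the disc. Since $U(\eta_0,0)\ge0$, the function
$k(|\eta_0-\cdot|)$ is $\nu$-integrable. In particular, $\nu$ has no atom at $\eta_0$.

We first show that the restriction of $U$ to $\Lambda$ is continuous at $\eta_0$. We may
suppose that $\eta_0$ is the limit of other points $\eta_n\in\Lambda$. The mean of $w''$
between $\eta_0$ and $\eta_n$ is zero, because $w'=0$ on $\Lambda$. The mean of
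$k(|\cdot-\eta|)$ over the same interval is at most $Ck(|\eta_0-\eta|)$. This follows
from \eqref{e:doubling}, treating separately the cases in which $|\eta-\eta_0|$ is larger
or smaller than $2|\eta_n-\eta_0|$. Dominated convergence now gives $U(\eta_0,0)=0$.
As $U$ is upper semicontinuous and nonnegative on $\Lambda$, its restriction is
continuous at $\eta_0$.

For small $\delta>0$, let $\Pi_\delta$ be the part of the integral in \eqref{e:U} taken
over $|\eta-\eta_0|<\delta$. The function $U+\Pi_\delta$ is continuous at $\eta_0$, so
the restriction of $\Pi_\delta$ to $\Lambda$ is continuous there too. For a point $x$ of
the plane near $\eta_0$, let $x'$ be a nearest point of $\Lambda$. Then
$|x'-\eta|\le2|x-\eta|$ for all $\eta\in\Lambda$, and \eqref{e:doubling} gives
$0\le\Pi_\delta(x)\le2\Pi_\delta(x')$. Hence the oscillation of $U$ at $\eta_0$ is at
most $2\Pi_\delta(\eta_0)$, which tends to zero with $\delta$.
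\end{proof}

We also need a classical property of axially symmetric potentials \cite{Weinstein}, whose
short proof we include.

\begin{lemma}\label{l:dirichlet}
Let $V$ be continuous on a closed upper half-disc, zero on its diameter, and a solution
of $LV=0$ in its interior. Then $y^{-2\sigma}V$ extends analytically to a neighborhood
of the center.
\end{lemma}

\begin{proof}
We may work in the unit half-disc, with polar coordinates $(\rho,\theta)$. Let $C_n$ be
the Gegenbauer polynomials of index $\sigma+\frac12$. The polynomials
$P_n(z,y)=\rho^nC_n(\cos\theta)$ satisfy $L(y^{2\sigma}P_n)=0$. Their generating function
is $(1-2tz+t^2(z^2+y^2))^{-\sigma-1/2}$, which gives $|P_n|\le C2^{-n}$ for complex $z,y$
with $|z|,|y|\le\frac1{10}$.

By the Weierstrass theorem, the boundary values of $V$ are a uniform limit of finite
sums $y^{2\sigma}\sum_nc_nP_n$. By the maximum principle, these sums converge to $V$ on
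the whole half-disc. The functions $\sin^{2\sigma}\!\theta\,C_n(\cos\theta)$ are
orthogonal for the integrable weight $\sin^{1-2\sigma}\!\theta$, and their squared norms
are of order $(n+1)^{2\sigma-1}$. Therefore $|c_n|\le C(n+1)$ uniformly along the
approximating sequence. The polynomials $\sum_n c_nP_n$ are thus uniformly bounded in a
complex neighborhood of the center, and Montel's theorem applies.
\end{proof}

\begin{theorem}\label{t:finite}
Let $X$ be uniform on $[0,1]$, let $Y\in\Lc_2$, and let $2<r\le3$. Then the
$W_2$-projection of $X$ onto $A_r(Y)$ does not chatter at any point $a$ satisfying
Assumption~\ref{a:analytic}.
\end{theorem}

\begin{proof}
Near $a$, the slack is twice continuously differentiable. This follows from
Lemma~\ref{l:continuous} if $r<3$, and from $w''=F_Y-F_Z$ if $r=3$. Both $w$ and $w'$
vanish at the ends of a bounded gap. Hence, in every gap contained in a small
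neighborhood of $a$,
\begin{equation}\label{e:pattern}
\text{$w''$ takes a positive, a negative, and a positive value, in this order.}
\end{equation}

Suppose first that $r=3$. Then $w''=\varphi-g$ with $g(z)=z-F_Y(z)$. The function
$\varphi$ is convex, and it is affine on every gap. On each small one-sided neighborhood
of $a$, the analytic function $g$ is convex or concave. If it is convex, then $w''$ is
concave on gaps, and \eqref{e:pattern} shows that this neighborhood contains no gap. If
it is concave, then $w''$ is convex on the whole neighborhood, and \eqref{e:pattern}
allows at most one gap.

Now let $r<3$. Choose $b_-<a<b_+$ close to $a$ and outside the boundary of $\Lambda$,
which is nowhere dense. Let $S$ be the closed upper half-disc with diameter $[b_-,b_+]$,
and let $T$ be its closed circular arc. If $b_\pm\notin\Lambda$, then $U$ is analytic at
$b_\pm$. If $b_\pm$ is interior to $\Lambda$, then $U(\cdot,0)=0$ nearby and
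Lemma~\ref{l:dirichlet} applies. Since $U$ is analytic for $y>0$, it either vanishes on
$T$ or has finitely many zeros there. Thus $T\cap\{U<0\}$ has a finite number $n$ of
components.

We claim that every component $O$ of $S\cap\{U>0\}$ or of $S\cap\{U<0\}$ meets $T$.
Suppose that $O$ does not, and let $V=\pm U$ be positive on $O$. At each point
$(z,0)\in O$,
\begin{equation}\label{e:vertical}
V(z,y)\ge V(z,0)-C_zy^2\quad\text{for small }y>0 .
\end{equation}
For $V=U$, this holds because $k$ is decreasing and the series in \eqref{e:U} is even in
$y$. For $V=-U$, Lemma~\ref{l:continuous} gives $z\notin\Lambda$, so $U$ is analytic and
even near $(z,0)$.

We have $V=0$ on $\overline O\setminus O$. Hence, for small $\varepsilon>0$, all
maximizers of $V+\varepsilon y^{2\sigma}$ over $\overline O$ lie in $O$. By
\eqref{e:vertical} and $2\sigma<2$, none of them lies on the axis. The strong maximum
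principle for $L$ then shows that the nonempty compact set of maximizers is open in the
plane. This is impossible, and the claim follows.

In each gap contained in $(b_-,b_+)$, choose a point at which $w''<0$. By the claim, a
path in $S\cap\{U<0\}$ joins this point to $T$. If there are more than $n$ such gaps,
two chosen points $q_1<q_2$ reach the same component of $T\cap\{U<0\}$. They are then
joined to each other by a path in $S\cap\{U<0\}$. By \eqref{e:pattern}, some
$p\in(q_1,q_2)$ has $w''(p)>0$, and the claim joins $p$ to $T$ by a path in
$S\cap\{U>0\}$. The ends of these two paths alternate along the boundary of $S$, so the
paths intersect. This contradiction shows that $(b_-,b_+)$ contains at most $n$ gaps.
\end{proof}

\section{An auxiliary least squares problem}\label{s:aux}

We now fix $R>3$ and an odd integer $N\ge R$, and we let $s$ range over $[2,R-1]$. The
positive constants $C$ and $c$ in this section depend only on $R$ and $N$. Consider the
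convex cone
\[
\Cc_s=\big\{I^s_-\lambda\in L^2(0,1):\ \lambda\text{ is a Radon measure on }(0,1]\big\}.
\]

\begin{lemma}\label{l:cone}
The cone $\Cc_s$ is closed. Given $g\in L^2(0,1)$ and $\varphi=I^s_-\lambda\in\Cc_s$, put
$\psi=\varphi-g$ on $(0,1)$ and $\psi=0$ elsewhere, and let $w=I^s_+\psi$. Then $\varphi$
is the projection of $g$ onto $\Cc_s$ if and only if
\begin{equation}\label{e:compl}
w\ge0\ \text{ on }[0,1],\qquad w=0\quad\lambda\text{-almost everywhere}.
\end{equation}
\end{lemma}

\begin{proof}
The elements of $\Cc_s$ are nonnegative and nonincreasing, so
$\varphi(z)\le z^{-1/2}\|\varphi\|_2$. Hence the measures associated with a convergent
sequence are bounded on compact subsets of $(0,1]$, and a vague limit point represents
the limit function. This proves closedness.

An element $\varphi$ of a closed convex cone is the projection of $g$ exactly when
$\langle\psi,\varphi\rangle=0$ and $\langle\psi,\tilde\varphi\rangle\ge0$ for all
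$\tilde\varphi$ in the cone. Fubini's theorem gives
$\langle\psi,I^s_-\tilde\lambda\rangle=\int w\,d\tilde\lambda$, and \eqref{e:compl}
follows.
\end{proof}

From now on, $\varphi=\varphi_{g,s}$ is this projection, and $\lambda,\psi,w$ are as in
the lemma. Lemma~\ref{l:projection} will identify $w$ with the slack on
$(-\infty,\frac34]$. By (D1) and Fubini's theorem,
\begin{equation}\label{e:parts}
\int_0^1\varphi\,D^sv\,dz=\int v\,d\lambda
\quad\text{for all $v\in H^s(\Rb)$ supported in $[0,1]$}.
\end{equation}

Let $\Ec$ be the Banach space of real power series $g(z)=\sum_nc_nz^n$ with
$\|g\|_\Ec=\sum_n2^n|c_n|<\infty$. Our reference function is $g_0(z)=(\frac12-z)^N$. By
Lemma~\ref{l:cone}, its projection and residual are, for every $s\in[2,R-1]$,
\[
\varphi_0(z)=(\tfrac12-z)_+^N,\qquad \psi_0(z)=(z-\tfrac12)_+^N .
\]
Indeed, $\varphi_0=I^s_-\mu$ for the density
$\mu(\eta)=\frac{\Gamma(N+1)}{\Gamma(N+1-s)}(\frac12-\eta)_+^{N-s}$, and $\psi_0\geq0$
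vanishes on $(0,\frac12]$. Note that $\mu\ge8^{-N}$ on $[0,\frac38]$. We write
$\Bc=\{g\in\Ec:\|g-g_0\|_\Ec<\varepsilon\}$.

Although the problem is nonlocal, a whole interval of active constraints survives small
perturbations of $g_0$. We prove this by local energy estimates, in the spirit of
\cite{Bernis}, and an iteration of De Giorgi type.

\begin{lemma}\label{l:local}
If $\varepsilon>0$ is small enough, then for all $g\in\Bc$ and $s\in[2,R-1]$:
\begin{itemize}
\item[\rm(i)] $|g|<\frac14$ on $[0,1]$, $g(0)>0$, and $g<0$ on $[\frac34,1]$;
\item[\rm(ii)] $\int_0^{3/4}(\eta-t)^{s-1}\psi(t)\,dt>0$ for all $\eta\ge\frac34$, and
$\lambda([\frac34,1])=0$;
\item[\rm(iii)] $\psi=0$ and $w=0$ on $(0,\frac14]$.
\end{itemize}
\end{lemma}

\begin{proof}
Statement (i) holds for $g_0$ and is stable under small perturbations. Projections are
nonexpansive, so $\|\varphi-\varphi_0\|_2\le\varepsilon$ and
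$\|\psi-\psi_0\|_{L^1(0,1)}\le2\varepsilon$. Since $\eta-\frac58\ge\eta/6$ for
$\eta\ge\frac34$, the integral in (ii) is at least
\[
\eta^{s-1}\Big(6^{1-s}\int_{1/2}^{5/8}\psi_0\,dt-2\varepsilon\Big),
\]
which is positive for small $\varepsilon$. Moreover, $\psi\ge-g>0$ on $[\frac34,1)$.
Hence $w>0$ on $[\frac34,1]$, and \eqref{e:compl} completes the proof of (ii). We prove
(iii) in three steps.

\emph{Step 1: an energy inequality.} Put $m=N+1\ge s+2$. Fix a smooth cutoff supported
in $(-1,1)$ and equal to one on $[0,\frac12]$, and let $q$ be its product with $g-g_0$.
Then $\|q\|_{C^m}\le C\varepsilon$. The function $\bar\psi=\varphi-\varphi_0-q$ equals
$\psi$ on $(0,\frac12)$ and satisfies $\|\bar\psi\|_{L^2(0,1)}\le C\varepsilon$.

For $j\geq0$, let $x_j=\frac14+2^{-j-4}$. Choose smooth functions $0\le\chi_j\le1$, equal
to one on $[0,x_j]$ and supported in $[-1,x_j+2^{-j-5}]$, with
$\|\chi_j\|_{C^m}\le C2^{mj}$. Note that $\chi_{j+1}$ vanishes to the right of
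$x_j-2^{-j-6}$. Define
\[
v_j=\chi_jw\ge0,\qquad E_j=\|D^sv_j\|_2^2+\|v_j\|_1 .
\]
The Fourier transform of $e^{-z}z_+^{s-1}/\Gamma(s)$ is $(1+i\xi)^{-s}$. Hence
$v_j\in H^s(\Rb)$ and $\|v_0\|_{H^s}\le C\|\psi\|_{L^2(0,1/2)}$, so that
$E_0\le C\varepsilon$. By (D1) and (D3), $D^sv_j=\psi$ on $(-\infty,x_j)$. Therefore
\begin{equation}\label{e:psiE}
\|\psi\|_{L^2(0,x_j)}\le E_j^{1/2}.
\end{equation}
Since $v_{j+1}=\chi_{j+1}v_j$, we also have $D^sv_{j+1}=\chi_{j+1}\psi+\rho_j$, where
\[
\rho_j=D^s(\chi_{j+1}v_j)-\chi_{j+1}D^sv_j .
\]

The function $v_{j+1}$ is supported in $[0,\frac38]$ and vanishes $\lambda$-almost
everywhere. Plancherel's identity gives
\[
\Big|\int q\,D^sv_{j+1}\Big|\le\|v_{j+1}\|_1\int|\xi|^s|\hat q(\xi)|\,d\xi
\le C\varepsilon\|v_{j+1}\|_1 .
\]
Applying \eqref{e:parts} to $\varphi$ and to $\varphi_0$, we obtain
\[
\int_0^1\bar\psi\,D^sv_{j+1}=-\int\mu\,v_{j+1}-\int q\,D^sv_{j+1}\le-c\|v_{j+1}\|_1 .
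\]
Together with \eqref{e:psiE}, this yields
\begin{equation}\label{e:energy}
\|\chi_{j+1}\psi\|_2^2+c\|v_{j+1}\|_1
\le E_j^{1/2}\|\rho_j\|_2+\int_{x_j}^1|\bar\psi\,\rho_j| .
\end{equation}

\emph{Step 2: the right-hand side.} We have
\[
|(i\xi)^s-(i\zeta)^s|\le s(1+|\xi-\zeta|)^s(1+|\zeta|)^{s-1},\qquad
\int(1+|\xi|)^s|\hat\chi_{j+1}(\xi)|\,d\xi\le C2^{mj}.
\]
Young's convolution inequality therefore gives
$\|\rho_j\|_2\le C2^{mj}\|v_j\|_{H^{s-1}}$. Splitting the frequencies at $M\ge1$, we find
\[
\|v_j\|_{H^{s-1}}^2\le C\big(M^{2s-1}\|v_j\|_1^2+M^{-2}\|D^sv_j\|_2^2\big).
\]
If $0<E_j\le1$, we take $M=E_j^{-1/(2s+1)}$. With $\gamma=1/(2R)$, it follows that
\begin{equation}\label{e:comm}
\|\rho_j\|_2\le C2^{mj}E_j^{1/2+\gamma},
\end{equation}
which also holds when $E_j=0$.

For $z>x_j$ we have $\rho_j=D^sv_{j+1}$. If $z>x_i$ with $i\le j$, then $z$ is at a
distance of at least $2^{-i-6}$ from the support of $v_{j+1}$. By (D2),
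$|\rho_j(z)|\le C2^{mi}\|v_{j+1}\|_1$. We integrate over $(x_0,1)$ and over the intervals
$(x_i,x_{i-1})$, using \eqref{e:psiE} on the latter:
\begin{equation}\label{e:tail}
\int_{x_j}^1|\bar\psi\,\rho_j|
\le C\|v_{j+1}\|_1\Big(\varepsilon+\sum_{i=1}^j2^{mi}E_{i-1}^{1/2}\Big).
\end{equation}

\emph{Step 3: iteration.} Define $\theta\in(0,1)$ by $2^m\theta^\gamma=\frac12$. Suppose
that $E_i\le\theta^iE_0\le1$ for all $i\le j$. Then the sum in \eqref{e:tail} is at most
$2^{m+1}E_0^{1/2}$. For small $\varepsilon$, independent of $j$, the last term of
\eqref{e:energy} is thus at most $\frac c2\|v_{j+1}\|_1$. Furthermore, \eqref{e:comm}
gives $\|\rho_j\|_2\le CE_0^\gamma E_j^{1/2}$. Consequently,
\[
E_{j+1}\le2\|\chi_{j+1}\psi\|_2^2+2\|\rho_j\|_2^2+\|v_{j+1}\|_1
\le CE_0^\gamma E_j\le\theta E_j,
\]
again for small $\varepsilon$ independent of $j$. By induction $E_j\to0$, and
\eqref{e:psiE} proves (iii).
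\end{proof}

We fix such an $\varepsilon$. The next estimate allows us to treat all orders at once.

\begin{lemma}\label{l:lipschitz}
For $g,\tilde g\in\Bc$ and $s,\tilde s\in[2,R-1]$,
\[
\|\varphi_{g,s}-\varphi_{\tilde g,\tilde s}\|_2\le\|g-\tilde g\|_2+C|s-\tilde s| .
\]
\end{lemma}

\begin{proof}
By nonexpansiveness and the triangle inequality, it suffices to consider $\tilde g=g$ and
$\tilde s=s+\delta$ with $0<\delta\le\frac12$. The function $\varphi=\varphi_{g,s}$ is
convex and nonincreasing, and it equals $g$ near zero. Hence $|\varphi'|\le C$ and
$|\psi'|\le C$ on $(0,1)$. Also, $\psi(0+)=\varphi(1)=0$. On $(0,1)$, define
\[
\varphi^*=I_-^{s+\delta}\lambda=I_-^{1+\delta}(-\varphi'),\qquad
\psi^*=I_+^{1-\delta}\psi' .
\]
Since $\int_0^1|t^{\pm\delta}/\Gamma(1\pm\delta)-1|\,dt\le C\delta$, we have
$\|\varphi^*-\varphi\|_2+\|\psi^*-\psi\|_2\le C\delta$.

Now $I^{s+\delta}_+\psi^*=w$ on $[0,1]$, and the pair $(w,\lambda)$ satisfies
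\eqref{e:compl}. By Lemma~\ref{l:cone}, $\varphi^*$ is the projection of
$g^*=\varphi^*-\psi^*$ onto $\Cc_{s+\delta}$. Therefore
$\|\varphi_{g,s+\delta}-\varphi\|_2\le\|g-g^*\|_2+\|\varphi^*-\varphi\|_2\le C\delta$.
\end{proof}

\section{Projection for orders above three}\label{s:high}

Our benchmarks are indexed by the set
\[
\Oc=\big\{g\in\Bc:\ g'<0\text{ on }[0,1],\ \ g''>0\text{ on }\{z\in[0,1]:g(z)\ge0\}\big\}.
\]
It is open in $\Ec$, and it contains $g_0(z)+t(\frac14-z)$ for small $t>0$. Each
$g\in\Oc$ has exactly one zero $z_*$ in $[0,1]$. We define the benchmark $Y_g$, with
values in $[0,1]$, by
\[
Y_g-g(Y_g)=X .
\]
Its support is a compact subinterval of $(0,1)$. On this interval, its distribution
function is $z-g(z)$, so its density is positive and analytic.

The difference of the quantile functions of $Y_g$ and $X$ is $g(F_{Y_g}^{-1}(p))$. It
changes sign once, from positive to negative. Thus Assumption~1 of \cite{DY} holds, and
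the projection constructed there is $\max(X,Y_g)$.

\begin{lemma}\label{l:projection}
Let $g\in\Oc$, $Y=Y_g$, $r\in[3,R]$, and $s=r-1$. The projection $Z$ of $X$ onto $A_r(Y)$
is determined by $Z-\varphi_{g,s}(Z)=X$. On $(-\infty,\frac34]$, we have $F_Y-F_Z=\psi$
and the slack equals $w$. On $[\frac34,\infty)$, the slack is positive.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:local}, $\varphi=g$ on $(0,\frac14]$ and $\varphi=0$ on
$[\frac34,\infty)$. The function $z-\varphi(z)$ is continuous and strictly increasing.
Hence the equation defines a variable $Z$ with $\essinf Z=\essinf Y\in(0,\frac14)$ and
$\esssup Z=1$.

For $z\in(0,1]$, we have $F_Z(z)=F_X(z-\varphi(z))$ and $F_Y(z)=F_X(z-g(z))$. The two
arguments coincide on $(0,\frac14]$, and both lie in $(0,1)$ on $[\frac14,\frac34]$.
Thus $F_Y-F_Z=\psi$ on $(-\infty,\frac34]$. To the right of $\frac34$, we have
$F_Y\ge F_Z$. Lemma~\ref{l:local}(ii) now gives the statements about
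$F^{(r)}_Y-F^{(r)}_Z$. In particular, $Z\in A_r(Y)$.

Let $V\in A_r(Y)$, so that $V\ge\essinf Y>0$. The function $u=I_-^{s+1}\lambda$ is convex
on $(0,\infty)$, and $u'=-\varphi$. By Fubini's theorem and \eqref{e:compl},
\[
\Eb[u(V)]=\int F_V^{(r)}d\lambda\le\int F_Y^{(r)}d\lambda
=\int F_Z^{(r)}d\lambda=\Eb[u(Z)]<\infty .
\]
Convexity then yields
\[
\Eb[(Z-X)(V-Z)]=-\Eb[u'(Z)(V-Z)]\ge\Eb[u(Z)]-\Eb[u(V)]\ge0,
\]
which characterizes the projection.
\end{proof}

\begin{theorem}\label{t:chatter}
Let $X$ be uniform on $[0,1]$, let $R>3$, and let $\Oc\subset\Ec$ be the nonempty open
set constructed above.
\begin{itemize}
\item[\rm(a)] For every $g\in\Oc$ and every $r\in[1,3]$, the variable $\max(X,Y_g)$ is a
$W_2$-projection of $X$ onto $A_r(Y_g)$, unique in distribution.
\item[\rm(b)] For every $g$ in a dense $G_\delta$ subset of $\Oc$, the following holds at
all real orders $r\in(3,R]$. There is a point $a\in[\frac14,\frac34)$, interior to the
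supports of $Y_g$ and of the $W_2$-projection $Z$, at which $Z$ chatters. The difference
$F_{Y_g}-F_Z$ vanishes on $(-\infty,a]$ and takes both signs in every interval
$(a,a+\delta)$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The positive part $g_+$ is convex and nonincreasing, and it vanishes on $[z_*,1]$.
Hence $g_+=I^2_-\lambda$ for a measure $\lambda$ on $(0,z_*]$. The residual $g_+-g$ is
nonnegative and vanishes on $(0,z_*]$, so \eqref{e:compl} holds and
$\varphi_{g,2}=g_+$. By Lemma~\ref{l:projection}, the projection onto $A_3(Y_g)$ is
$\max(X,Y_g)$. This variable belongs to $A_1(Y_g)$, and
$A_1(Y_g)\subset A_r(Y_g)\subset A_3(Y_g)$ for $r\in[1,3]$. This proves (a).

(b) Let $g\in\Oc$ and $s=r-1\in(2,R-1]$. Put $a=\inf\{z:w(z)>0\}$. By
Lemma~\ref{l:local}, $a\in[\frac14,\frac34)$, and by (D3), $\psi=0$ on $(-\infty,a]$.
Call the pair $(g,s)$ \emph{simple} if $w>0$ on some interval $(a,a+\delta)$.

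If the pair is not simple, then both zeros of $w$ and points with $w>0$ accumulate at
$a$ from the right. Thus $Z$ chatters at $a$. Moreover, $w$ is not monotone on any
interval $(a,a+\delta)$, so $\psi$ takes both signs there. It remains to show that the
functions $g$ belonging to some simple pair form a meager set. We shall see that a
simple pair satisfies three equations, while only two parameters, $s$ and $a$, are
available to solve them.

\emph{Step 1: three equations.} For each pair of rational numbers
$\frac14<b<b'<\frac34$, fix a smooth function $0\le\chi\le1$ with compact support in
$(b,1)$, equal to one on $[b',\frac34]$. For all $g\in\Oc$ and $s\in[2,R-1]$, define
\[
\Phi_{g,s}=I^s_-(\chi\lambda),
\]
which is smooth on $[0,b]$. For a smooth function $f$, write
$Jf(z)=(f(z),f'(z),f''(z))\in\Rb^3$.

Suppose that $(g,s)$ is simple, and choose $a<b<b'<\min(a+\delta,\frac34)$. The measure
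$\lambda$ vanishes on $(a,a+\delta)$ and on $[\frac34,1]$. Hence $\chi\lambda$ is the
restriction of $\lambda$ to $(a,1]$. Put $\Psi=g-\Phi_{g,s}$. For $z<a$ we have
$g=\varphi$, and therefore
\[
0\le\Psi(z)=\frac1{\Gamma(s)}\int_{(z,a]}(\eta-z)^{s-1}\lambda(d\eta)
=O\big((a-z)^{s-1}\big)\quad\text{as }z\uparrow a .
\]
Because $s>2$, this forces $\Psi(a)=\Psi'(a)=0$ and $\Psi''(a)\ge0$. This is where the
strict inequality $r>3$ is used. On $(a,b)$, we have $\varphi=\Phi_{g,s}$, so
$\psi=-\Psi$. If $\Psi''(a)$ were positive, then $\psi$, and with it $w$, would be
negative immediately to the right of $a$. We conclude that
\begin{equation}\label{e:jet}
Jg(a)=J\Phi_{g,s}(a).
\end{equation}

\emph{Step 2: a Lipschitz estimate.} Fix $b$ and $b'$. For $z\in[0,b]$ and $i=0,1,2$,
formula \eqref{e:parts} gives
\[
\Phi^{(i)}_{g,s}(z)=\int_0^1\varphi_{g,s}\,D^s\zeta,\qquad
\zeta(\eta)=\frac{\chi(\eta)}{\Gamma(s)}\,\partial_z^i(\eta-z)^{s-1}.
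\]
The function $\zeta$ is smooth jointly in $(\eta,z,s)$, and its support in $\eta$ lies
in a fixed compact set. By Plancherel's identity, $(z,s)\mapsto D^s\zeta$ is a bounded
Lipschitz map into $L^2$. In view of Lemma~\ref{l:lipschitz}, there is a constant $K$,
depending on $\chi$, such that
\begin{equation}\label{e:jetlip}
\big|J\Phi_{g,s}(z)-J\Phi_{\tilde g,\tilde s}(\tilde z)\big|
\le K\big(\|g-\tilde g\|_2+|s-\tilde s|+|z-\tilde z|\big)
\end{equation}
for all $g,\tilde g\in\Oc$, $s,\tilde s\in[2,R-1]$, and $z,\tilde z\in[0,b]$. Only the
$L^2$-norm of $g-\tilde g$ enters this bound. A narrow perturbation of $g$ therefore
moves the left side of \eqref{e:jet} much more than the right side.

\emph{Step 3: counting dimensions.} Cover $[\frac14,b]$ by finitely many short closed
subintervals. Let $I$ be one of them, with left end $z_I$. Take a smooth cutoff with
values in $[0,1]$, equal to one near $I$ and supported in an interval twice as long.
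Multiply it by $(z-z_I)^i/i!$, and approximate the product in $C^2[0,1]$ by a polynomial
$p_i$, $i=0,1,2$. For $t\in\Rb^3$, put $p^t=t_0p_0+t_1p_1+t_2p_2$. If the intervals are
short enough in terms of $K$, and the approximations are close enough, then
\begin{equation}\label{e:perturb}
|Jp^t(z)-t|\le\tfrac14|t|\quad\text{for }z\in I,\qquad K\|p^t\|_2\le\tfrac14|t| .
\end{equation}
Consider the set
\[
\Nc_{b,b',I}=\big\{g\in\Oc:\ Jg(z)=J\Phi_{g,s}(z)
\text{ for some }(s,z)\in[2,R-1]\times I\big\}.
\]
It is closed in $\Oc$ by \eqref{e:jetlip} and compactness.

Fix $g\in\Oc$. Suppose that $t$ and $\tilde t$ are small and that $g+p^t$ and
$g+p^{\tilde t}$ belong to $\Nc_{b,b',I}$, with parameters $(s,z)$ and
$(\tilde s,\tilde z)$. We subtract the two defining equations and use \eqref{e:jetlip}
and \eqref{e:perturb}. This gives
\[
\tfrac34|t-\tilde t|\le\tfrac14|t-\tilde t|+K'\big(|s-\tilde s|+|z-\tilde z|\big),
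\]
where $K'$ depends only on $K$ and the $C^3$-norms of $g,p_0,p_1,p_2$. Thus the small
vectors $t$ with $g+p^t\in\Nc_{b,b',I}$ form a Lipschitz image of a subset of $\Rb^2$.
Such a set has Lebesgue measure zero in $\Rb^3$. Hence $g$ is not an interior point of
$\Nc_{b,b',I}$, and this set is nowhere dense.

There are countably many sets $\Nc_{b,b',I}$. By Baire's theorem, the complement of
their union is a dense $G_\delta$ subset of $\Oc$. By \eqref{e:jet}, no function in this
complement belongs to a simple pair.
\end{proof}

\section{Nonexistence of explicit formulae}\label{s:formula}

We give the term explicit formula a broad and precise meaning. A structure on the real
field is \emph{o-minimal} if each of its definable subsets of $\Rb$ is a finite union of
points and intervals \cite{DM}. Definable functions are closed under arithmetic
operations, composition, inversion, limits, differentiation, and suprema or infima over
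definable sets. The structure $\Rb_{\rm an}$, generated by the restrictions of analytic
functions to compact boxes, is o-minimal. It has an o-minimal expansion that contains the
exponential function and is closed under taking antiderivatives of continuous functions
of one variable \cite{Speissegger}.

Consider the outcome
\[
G(x)=X-(x_1-x_2X)_+,\qquad x\in[0,1]^2 .
\]
It is concave and Lipschitz continuous in $x$, as required in \cite[Section 6]{DY}. For
every $g\in\Oc$, formula \eqref{e:DY} shows that $x\mapsto\dist_1(G(x),A_2(Y_g))$ is
definable in $\Rb_{\rm an}$.

\begin{corollary}\label{c:formula}
Let $g$ be as in Theorem~\ref{t:chatter}(b), and let $r\in(3,R]$. Then the penalty
\[
\Delta(x)=\dist_2\big(G(x),A_r(Y_g)\big),\qquad x\in[0,1]^2,
\]
is not definable in any o-minimal expansion of $\Rb_{\rm an}$.
\end{corollary}

\begin{proof}
The outcome $G(x)$ is a nondecreasing function of $X$, so $\Delta(x)$ is its
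$\Lc_2$-distance to $A_r(Y_g)$. Half the squared distance to this closed convex set is
differentiable, and its gradient at $X$ is $X-Z$. By Lemma~\ref{l:projection}, $Z=Q(X)$,
where $Q=F_Z^{-1}$ is continuous and strictly increasing. Since
$G(tp,t)=X-t(p-X)_+$, we obtain for $p\in(0,1)$
\[
\lim_{t\downarrow0}\frac{\Delta(tp,t)^2-\Delta(0,0)^2}{2t}
=\int_0^p\big(Q(\tau)-\tau\big)(p-\tau)\,d\tau .
\]
The second derivative of the right side with respect to $p$ is $Q(p)-p$. If $\Delta$ were
definable, then so would be $Q$ and $F_Z$. As $F_{Y_g}$ is definable in $\Rb_{\rm an}$,
the set $\{F_Z<F_{Y_g}\}$ would be definable too. By Theorem~\ref{t:chatter}(b), this set
has infinitely many components, which contradicts o-minimality.
\end{proof}

The points $a$ of Theorem~\ref{t:chatter}(b) satisfy Assumption~\ref{a:analytic}, and $R$
is arbitrary. Hence, among the orders $r>2$, the statement of Theorem~\ref{t:finite} is
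true exactly when $r\le3$. Theorem~\ref{t:finite} does not cover the two ends of the
range of $Z$. Its proof for $2<r<3$ uses the uniform distribution of $X$ to make the
optimality conditions linear, and we do not know whether it extends to all analytic
outcomes. The benchmarks in Theorem~\ref{t:chatter}(b) come from a category argument and
are not given in closed form. We make no claim about the distances $W_\ell$ with
$\ell\ne2$.

\begin{thebibliography}{99}

\bibitem{ACJ} A.~Alfonsi, J.~Corbetta, and B.~Jourdain. Sampling of probability measures
in the convex order by Wasserstein projection. \emph{Ann. Inst. Henri Poincar\'e Probab.
Stat.}, 56:1706--1729, 2020.

\bibitem{Bernis} F.~Bernis. Compactness of the support for some nonlinear elliptic
problems of arbitrary order in dimension $N$. \emph{Comm. Partial Differential
Equations}, 9:271--312, 1984.

\bibitem{CF} L.~Caffarelli and A.~Friedman. The obstacle problem for the biharmonic
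operator. \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.}, 6:151--184, 1979.

\bibitem{CS} L.~Caffarelli and L.~Silvestre. An extension problem related to the
fractional Laplacian. \emph{Comm. Partial Differential Equations}, 32:1245--1260, 2007.

\bibitem{DHP} D.~Danielli, A.~Haj Ali, and A.~Petrosyan. The obstacle problem for a
higher order fractional Laplacian. arXiv:2305.07201, 2023.

\bibitem{DR} D.~Dentcheva and A.~Ruszczy\'nski. Optimization with stochastic dominance
constraints. \emph{SIAM J. Optim.}, 14:548--566, 2003.

\bibitem{DY} D.~Dentcheva and Y.~Yi. Relaxation of stochastic dominance constraints via
optimal mass transport. arXiv:2509.05744, 2025.

\bibitem{DM} L.~van den Dries and C.~Miller. Geometric categories and o-minimal
structures. \emph{Duke Math. J.}, 84:497--540, 1996.

\bibitem{Fishburn} P.~C. Fishburn. Continua of stochastic dominance relations for bounded
probability distributions. \emph{J. Math. Econom.}, 3:295--311, 1976.

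\bibitem{GR} N.~Garofalo and X.~Ros-Oton. Structure and regularity of the singular set in
the obstacle problem for the fractional Laplacian. arXiv:1704.00097, 2017.

\bibitem{JMP} B.~Jourdain, W.~Margheriti, and G.~Pammer. Lipschitz continuity of the
Wasserstein projections in the convex order on the line. arXiv:2208.10635, 2022.

\bibitem{KR} Y.-H. Kim and Y.~L. Ruan. Backward and forward Wasserstein projections in
stochastic order. arXiv:2110.04822, 2021.

\bibitem{Landkof} N.~S. Landkof. \emph{Foundations of Modern Potential Theory}. Springer,
1972.

\bibitem{Lewy} H.~Lewy. On the coincidence set in variational inequalities.
\emph{J. Differential Geom.}, 6:497--501, 1972.

\bibitem{Light} B.~Light. Tractable relaxations of multivariate stochastic dominance via
optimal transport and CVaR. arXiv:2607.29560, 2026.

\bibitem{MW} A.~M\"uller and J.~Wiesel. Almost stochastic dominance via optimal
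transport. arXiv:2607.28215, 2026.

\bibitem{Robbins} H.~Robbins. Junction phenomena for optimal control with state-variable
inequality constraints of third order. \emph{J. Optim. Theory Appl.}, 31:85--99, 1980.

\bibitem{SKM} S.~G. Samko, A.~A. Kilbas, and O.~I. Marichev. \emph{Fractional Integrals
and Derivatives: Theory and Applications}. Gordon and Breach, 1993.

\bibitem{Schild} B.~Schild. On the coincidence set in biharmonic variational inequalities
with thin obstacles. \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.}, 13:559--616, 1986.

\bibitem{Speissegger} P.~Speissegger. The Pfaffian closure of an o-minimal structure.
\emph{J. Reine Angew. Math.}, 508:189--211, 1999.

\bibitem{Wang} Y.~Wang, C.~Hu, Z.~Li, Y.~Lin, S.~Lin, and S.~He. Chattering phenomena in
time-optimal control for high-order chain-of-integrator systems with full state
constraints. arXiv:2403.17675, 2024.

\bibitem{Weinstein} A.~Weinstein. Generalized axially symmetric potential theory.
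\emph{Bull. Amer. Math. Soc.}, 59:20--38, 1953.

\bibitem{ZB} M.~I. Zelikin and V.~F. Borisov. \emph{Theory of Chattering Control}.
Birkh\"auser, 1994.

\end{thebibliography}
\end{document}
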